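# A Short Proof That Linear Recursive Bow-Free Models Are Identified Almost Everywhere

Claude

*Autonomous unpublished manuscript*

Brito and Pearl (2002) showed that a linear recursive model is identified for almost all parameter values if no variable has an error correlated with the error of one of its direct causes. This article derives their theorem from one covariance identity and a count of the roots of a polynomial in one variable. The argument also sharpens the conclusion: in such a model with $m$ directed edges, if all error variances are shifted by a common amount and the other parameters are held fixed, identification fails for at most $m$ values of the shift.

---

The coefficients of a structural equation model can be learned from covariances only if no other choice of coefficients explains those covariances equally well. For recursive models with uncorrelated errors, regression settles the question. Brito and Pearl (2002) proved that much less is needed, provided a set of parameter values of measure zero is excluded. It suffices that the model be *bow-free*, meaning that the errors at the two ends of each directed edge are uncorrelated.

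Three earlier proofs serve as points of comparison.

1. The original proof sorts the variables by depth, classifies the unblocked paths, and solves Wright's equations for the parameters of both directed and bidirected edges.
2. Drton, Foygel, and Sullivant (2011, Lemma 2 and Corollary 3) gave the simplest proof we know of. They invert the parameterization one variable at a time, using partitioned matrices. They then reduce a joint linear system for coefficients and error covariances to a rank condition, which they check at zero coefficients and identity error covariance.
3. Foygel, Draisma, and Drton (2012, Proposition 1) obtained the theorem from their more general half-trek criterion, whose proof eliminates the error covariances and analyzes systems of paths.

Each of these proofs constructs a procedure for recovering the parameters. Each then passes to "almost all" through the fact that a nonzero polynomial in several variables vanishes only on a null set (Okamoto, 1973).

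The proof given here uses no path analysis, partitioned inverse, or rank reduction, and no result on the zeros of polynomials in several variables. We look only at the first equation in which two rival parameterizations disagree, and we then vary a single number. The chain

$$Y_1=e_1,\qquad Y_2=\alpha Y_1+e_2,\qquad Y_3=\beta Y_2+e_3,\qquad Y_4=\gamma Y_3+e_4,$$

with consecutive errors uncorrelated, shows the idea. Two rivals that first disagree about $\gamma$ share the error $e_3$, and their errors $e_4$ differ by a nonzero multiple of $Y_3$. This forces

$$0=\operatorname{cov}(Y_3,e_3)=\operatorname{var}(e_3)+\alpha\beta\operatorname{cov}(e_1,e_3).$$

Adding $t$ to every error variance adds $t$ to the right-hand side, so the equality holds for at most one $t$. In a general model a determinant takes the place of this covariance.

That determinant is closely related to matrices in the second and third proofs, and the idea of eliminating the error covariances comes from Foygel et al. (2012). These debts are detailed under Relations to Instrumental Variables.

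## LINEAR RECURSIVE MODELS

A recursive model $M$ assigns to each $j\in\{1,\dots,n\}$ a set of *parents* $P_j\subseteq\{1,\dots,j-1\}$ and an equation

$$Y_j=\sum_{i\in P_j}c_{ji}Y_i+e_j .$$

Its diagram has a directed edge $Y_i\to Y_j$ for each $i\in P_j$, and a bidirected edge for each pair of errors that are allowed to be correlated. Let $m$ be the number of directed edges and $k$ the total number of edges.

A parameter value is a pair $\theta=(C,\Psi)$. The matrix $C=(c_{ji})$ has $c_{ji}=0$ unless $i\in P_j$. The error covariance matrix $\Psi=(\psi_{ij})$ is positive semidefinite, and its off-diagonal entries vanish except at bidirected edges. The $k$ edge parameters and $n$ error variances identify the set $\Theta$ of all such pairs with a closed subset of $\mathbb R^{k+n}$ that has nonempty interior. (Requiring $\Psi$ to be positive definite, or the edge parameters to be nonzero, only shrinks $\Theta$ and leaves the theorem below true.) The model is *bow-free* if it imposes

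$$\psi_{ji}=0\quad\text{for all } i\in P_j. \tag{1}$$

Put $R=(I-C)^{-1}$. Like $I-C$, this matrix is lower triangular with ones on the diagonal. The equations read $Y=Re$, so the covariance matrix of $Y$ is

$$\Sigma(\theta)=(\sigma_{ij})=R\Psi R^{T}. \tag{2}$$

We call $\theta$ *identified* if, for every $\theta'\in\Theta$, $\Sigma(\theta')=\Sigma(\theta)$ implies $\theta'=\theta$.

Brito and Pearl work with *standardized* values of $\theta$, those for which every $\sigma_{jj}=1$. These $n$ constraints determine $\psi_{11},\dots,\psi_{nn}$ in turn from the edge parameters, so under that convention "almost all" refers to Lebesgue measure on $\mathbb R^k$. The two later proofs leave the variances free. We cover both conventions.

## IDENTIFICATION OF BOW-FREE MODELS

Parts (b) and (c) below are the theorem of Brito and Pearl under the two conventions. Part (a) is the sharper statement that our argument yields.

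### Theorem 1

*Let $M$ be a linear recursive bow-free model with $m$ directed edges.*

*(a) For every $(C,\Psi)\in\Theta$, at most $m$ points of $\Theta$ of the form $(C,\Psi+tI)$, $t\in\mathbb R$, fail to be identified.*

*(b) Almost every $\theta\in\Theta$ is identified.*

*(c) Almost every standardized $\theta$ is identified.*

The proof needs one definition and one lemma.

### Definition 1

For each $j$ with a nonempty parent set $P=P_j$, let $A_j(\theta)$ be the square matrix of covariances between the parents of $Y_j$ and the errors of those parents:

$$A_j(\theta)=\big[\operatorname{cov}(Y_l,e_i)\big]_{l,i\in P}=(R\Psi)_{PP}.$$

The subscript $PP$ selects the rows and columns indexed by $P$.

### Lemma 1

*In a linear recursive bow-free model, if $\theta$ is not identified, then some $A_j(\theta)$ is singular.*

### Proof

Let $\theta'=(C',\Psi')\ne\theta$ give the same covariance matrix $\Sigma$. Take a single random vector $Y$ with covariance matrix $\Sigma$, and put $e=(I-C)Y$ and $e'=(I-C')Y$. By Equation 2, these vectors have covariance matrices $\Psi$ and $\Psi'$. In particular $C'\ne C$, since otherwise $\theta'=\theta$.

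Let $j$ be the first row in which $C$ and $C'$ differ. Every $i\in P_j$ precedes $j$, so $e_i=e'_i$. Hence, by Equation 1,

$$\sum_{l\in P_j}(c'_{jl}-c_{jl})\operatorname{cov}(Y_l,e_i)=\operatorname{cov}(e_j-e'_j,\,e_i)=\psi_{ji}-\psi'_{ji}=0\qquad(i\in P_j). \tag{3}$$

This is a nontrivial linear relation among the rows of $A_j(\theta)$. ∎

### Proof of Theorem 1

(a) Let $f=\prod_j\det A_j$, the product being over the $j$ that have parents. By Lemma 1, every nonidentified point lies in $N=\{\theta\in\Theta: f(\theta)=0\}$. With $P=P_j$, we have

$$A_j(C,\Psi+tI)=A_j(C,\Psi)+tR_{PP}.$$

The matrix $R_{PP}$ is triangular with ones on the diagonal, so the determinant of the right-hand side is $t^{|P|}$ plus terms of lower degree. Thus $f(C,\Psi+tI)$ is a monic polynomial in $t$ of degree $\sum_j|P_j|=m$, and it has at most $m$ roots.

(b) The set $N$ is closed, and we have just seen that it meets each line in the direction $(0,I)$ in finitely many points. By Fubini's theorem it has measure zero.

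(c) This follows from (b) by a change of units. For $s\in(0,\infty)^n$ and $S=\operatorname{diag}(s)$, the map $\theta\mapsto\theta_s=(SCS^{-1},S\Psi S)$ is a bijection of $\Theta$, and $\Sigma(\theta_s)=S\Sigma(\theta)S$. So $\theta_s$ is identified exactly when $\theta$ is.

On the open set $U\subseteq\mathbb R^{k+n}$ where Equation 2 gives positive diagonal entries, let $F(\theta)\in\mathbb R^{k+n}$ list the edge parameters after rescaling to unit variances, followed by $\sqrt{\sigma_{11}},\dots,\sqrt{\sigma_{nn}}$. Being a smooth map between spaces of equal dimension, $F$ takes null sets to null sets.

If $\theta$ is standardized and has edge parameters $x$, then $F(\theta_s)=(x,s)$. Hence the set $E\subseteq\mathbb R^k$ of edge parameters of nonidentified standardized points satisfies $E\times(0,\infty)^n\subseteq F(N\cap U)$. The right-hand side is null, and therefore so is $E$. ∎

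## EXAMPLE

Consider the five-variable model of Brito and Pearl (2002, Figure 2). Its directed edges are

$$Y_1\to Y_3,\quad Y_1\to Y_4,\quad Y_2\to Y_4,\quad Y_3\to Y_5,\quad Y_4\to Y_5,$$

and the other five pairs of variables may have correlated errors. Since $Y_3=c_{31}e_1+e_3$ and $Y_4=c_{41}e_1+c_{42}e_2+e_4$, Definition 1 gives

$$A_3=\begin{bmatrix}\psi_{11}\end{bmatrix},\qquad
A_4=\begin{bmatrix}\psi_{11}&\psi_{12}\\ \psi_{12}&\psi_{22}\end{bmatrix},\qquad
A_5=\begin{bmatrix}\psi_{33}&\psi_{34}\\ \psi_{34}+c_{42}\psi_{23}&\psi_{44}\end{bmatrix}.$$

The first two matrices are nonsingular whenever the error covariance matrix is positive definite. So if $\Psi+tI$ is positive definite, the point $(C,\Psi+tI)$ is identified unless

$$(\psi_{33}+t)(\psi_{44}+t)=\psi_{34}(\psi_{34}+c_{42}\psi_{23}). \tag{4}$$

Exceptions do occur. Take $c_{42}=3$, unit error variances, $\psi_{23}=\psi_{34}=1/2$, and all other error covariances zero. Then $\Psi$ is positive definite, and $Y_4-2Y_3$ is uncorrelated with both $e_3$ and $e_4$. Replacing $(c_{53},c_{54})$ by $(c_{53}+2u,\;c_{54}-u)$, with $Y$ held fixed, adds $u(Y_4-2Y_3)$ to $e_5$. Every restriction of the model is preserved, so this point is not identified. Equation 4 reads $(1+t)^2=1$, and therefore any shift $t>0$ restores identification.

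## RELATIONS TO INSTRUMENTAL VARIABLES (IV)

Equation 1 says that the errors of the parents of $Y_j$ satisfy the orthogonality requirement for instruments in the equation for $Y_j$. Nonsingularity of $A_j$ is the accompanying rank requirement. When it holds, taking covariances of that equation with the errors $e_P$, where $P=P_j$, gives

$$(c_{jl})_{l\in P}=\operatorname{cov}(Y_j,e_P)\,A_j^{-1}. \tag{5}$$

Both factors can be computed from $\Sigma$ and the earlier rows of $C$. Outside $N$, therefore, Equation 5 recovers $C$ row by row, and then $\Psi=(I-C)\Sigma(I-C)^T$.

This use of residuals is known. Equation 5 is essentially the half-trek system of Foygel et al. (2012) with the parents as the instrumenting set, except that they use $Y_i$ in place of $e_i$ where the graph permits. Residuals also serve as instruments in the auxiliary-variable method of Chen, Pearl, and Bareinboim (2016), and in the analysis of half-trek estimators by Mareis, Sturma, and Drton (2026). Furthermore, $A_j^T$ is a square submatrix of the matrix in the rank condition of Drton et al. (2011, Lemma 2). The criterion in Lemma 1 should thus be credited to this earlier work. Equation 3 is a direct derivation of it.

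The treatment of the rank requirement is different. Drton et al. verify it at the single point $(0,I)$ and extend it to almost all points by an algebraic-set argument in all the parameters. Here we use the familiar linear-algebra device of adding $tI$. It works because the added noise enters each variable with coefficient one and travels only forward, which makes its contribution to $A_j$ triangular whatever the coefficients may be.

## CONCLUSION AND DISCUSSION

The bow-free theorem rests on two facts. Bow-freeness turns the first disagreement between two parameterizations into a singular matrix $A_j$. Recursiveness makes $\det A_j$ a monic polynomial in a common shift of the error variances.

Theorem 1(a), which we have not seen stated elsewhere, shows that this shift is the only quantity that needs to be in general position. In an unstandardized model, the coefficients, the error covariances, and the differences between error variances may be fixed in advance or tied by equality constraints. Such restrictions typically confine $\theta$ to a null set, about which an almost-everywhere statement is silent. Identification nevertheless holds for all but at most $m$ admissible values of the shift.

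## REFERENCES

Brito, C., & Pearl, J. (2002). A new identification condition for recursive models with correlated errors. *Structural Equation Modeling, 9*, 459–474.

Chen, B., Pearl, J., & Bareinboim, E. (2016). Incorporating knowledge into structural equation models using auxiliary variables. In *Proceedings of the Twenty-Fifth International Joint Conference on Artificial Intelligence* (pp. 3577–3583). AAAI Press.

Drton, M., Foygel, R., & Sullivant, S. (2011). Global identifiability of linear structural equation models. *Annals of Statistics, 39*, 865–886.

Foygel, R., Draisma, J., & Drton, M. (2012). Half-trek criterion for generic identifiability of linear structural equation models. *Annals of Statistics, 40*, 1682–1713.

Mareis, L., Sturma, N., & Drton, M. (2026). *Semiparametric inference for half-trek estimators in linear structural equation models.* arXiv:2606.26931.

Okamoto, M. (1973). Distinctness of the eigenvalues of a quadratic form in a multivariate sample. *Annals of Statistics, 1*, 763–765.
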